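# The volume of the characteristic imset polytope of Bayesian networks with several node orderings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xi and Yoshida showed that the characteristic imsets of the Bayesian networks with a fixed ordering of $n$ nodes span a product of simplices. This product has the same dimension $d=2^n-n-1$ as the whole characteristic imset polytope (cim-polytope). We ask how much of the cim-polytope is spanned by $K$ orderings. Let $\rho$ denote the $d$-th root of the normalized volume. For one ordering, $\rho\to4$. We determine the largest $\rho$ attained by $K$ orderings asymptotically whenever $n,K\to\infty$. It is $(4+o(1))\log_2K$ for subexponential $K$, and $2^{n-o(n)}$ orderings are necessary and sufficient to match the whole polytope to first order. For the whole polytope we prove $\rho=2n+2\sqrt{n\ln n}+O(\sqrt n)$. The chordal graph polytope has the same first term but not the second, and the relaxation by cluster inequalities has $\rho=(256/75+o(1))n$.

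**Key words.** characteristic imset polytope, node ordering, diagnosis model, normalized volume, cluster inequality.

**AMS subject classifications.** 52A38, 52B12, 52B20, 62H22.

## 1. Introduction

A Bayesian network describes conditional independences by a directed acyclic graph (DAG). Score-based learning looks for a DAG that maximizes a quality criterion. Studený, Hemmecke and Lindner [17] encoded each Markov equivalence class by a 0-1 vector, its *characteristic imset*. The usual criteria are affine in this vector, so learning becomes a linear program over the convex hull $\mathbf P_n$ of all characteristic imsets on $n$ nodes.

Several parts of the geometry of $\mathbf P_n$ are understood. These include families of facets [7] and edges [13], a bound on the diameter [14], and some of the faces given by a bound on the in-degree [4]. Xi and Yoshida [19] fixed an ordering $\sigma$ of the nodes. Starting from diagnosis models, they proved that the DAGs consistent with $\sigma$ span the polytope
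$$\mathbf P_\sigma=\Delta_{2^1-1}\times\Delta_{2^2-1}\times\cdots\times\Delta_{2^{n-1}-1}. \tag{1.1}$$

In the family-variable encoding of DAGs, an ordering gives a proper face [8, Section 7.1]. In contrast, (1.1) is full-dimensional in $\mathbf P_n$. Thus $\mathbf P_n$ is the convex hull of $n!$ solid pieces with a very simple structure, and one can ask:

> *How much volume do $K$ of these pieces span, and how many are needed to span about as much as all of them?*

We answer this question by comparing $d$-th roots of volumes. The answer is governed by the number $\kappa$ of final nodes that a typical set can avoid in at least one of $K$ orderings. The largest possible root is asymptotic to $4\kappa$, and random orderings attain it (Theorem 3.1). We then find two terms of the root for $\mathbf P_n$ itself (Theorem 4.1), and we measure its standard inner and outer approximations (Theorems 4.3 and 4.4).

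We know of no earlier estimate of the volume of $\mathbf P_n$ beyond what follows from $\mathbf P_\sigma\subseteq\mathbf P_n\subseteq[0,1]^d$. These inclusions place the root between $4-o(1)$ and about $2^n/e$. Studený and Haws [18] compared relaxations of $\mathbf P_n$ by inclusion, and we use their coordinates. Comparing relaxations by volume was proposed by Lee and Morris [12]; see [2] for recent results on cut polytopes. Our lower bounds rest on the maximum entropy principle, which Barvinok and Hartigan [3] applied to volumes in a different setting. The factor $4$ is familiar from the root polytope of type $A_q$, whose normalized volume is $\binom{2q}q$ [1].

Section 2 contains notation and elementary facts. Sections 3 and 4 state the results for $K$ orderings and for all orderings. Section 5 constructs the random flows behind our lower bounds, and Sections 6 and 7 complete the proofs. Section 8 discusses the K2 algorithm and open problems.

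## 2. Definitions and propositions

Let $N=\{1,\dots,n\}$ with $n\ge2$, let $\mathcal S=\{T\subseteq N:|T|\ge2\}$, and let $d=|\mathcal S|$. We write $S\cup b$ for $S\cup\{b\}$. All implied constants are absolute.

**Definition 2.1.** The characteristic imset $c_G\in\{0,1\}^{\mathcal S}$ of a DAG $G$ has $c_G(S)=1$ exactly when $S\setminus b\subseteq pa_G(b)$ for some $b\in S$.

For an ordering $\sigma=(\sigma_1,\dots,\sigma_n)$, let $\mathbf P_\sigma$ be the convex hull of the $c_G$ for which every parent precedes its children in $\sigma$. For a collection $\Sigma$ of orderings, let $\mathbf P_\Sigma=\operatorname{conv}\bigcup_{\sigma\in\Sigma}\mathbf P_\sigma$. Taking all orderings gives $\mathbf P_n$.

For a polytope $Q\subset\mathbb R^q$, put $\operatorname{Vol}(Q)=q!\operatorname{vol}(Q)$, with $\operatorname{Vol}(Q)=1$ if $q=0$. For $Q\subset\mathbb R^{\mathcal S}$, put $\rho(Q)=\operatorname{Vol}(Q)^{1/d}$.

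Let $\delta_T$, $T\in\mathcal S$, be the unit vectors, and set $\delta_T=0$ for $|T|\le1$. Define
$$y_G=\sum_{b\in N}\bigl(\delta_{pa_G(b)\cup b}-\delta_{pa_G(b)}\bigr).$$
Up to sign and translation, this is the standard imset. The next fact is well known [17, 18].

**Proposition 2.2.** *A unimodular linear map sends $y_G$ to $c_G$ for all $G$.*

*Proof.* The sum $\sum_{T\supseteq S}y_G(T)$ counts the $b\in S$ with $S\setminus b\subseteq pa_G(b)$. By acyclicity there is at most one such $b$, so the sum equals $c_G(S)$. This map is unitriangular. ∎

From now on all polytopes are written in the coordinates $y$. The empty DAG gives $0$, and a complete DAG on $T$ gives $\delta_T$. Hence every $\mathbf P_\sigma$ contains the *standard simplex* $\operatorname{conv}(\{0\}\cup\{\delta_T:T\in\mathcal S\})$.

For $b\notin U$, put
$$\Delta(U,b)=\operatorname{conv}\{\delta_{S\cup b}-\delta_S:S\subseteq U\}.$$
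This polytope contains $0$, and $\mathbf P_\sigma$ is the Minkowski sum of the $\Delta(\{\sigma_1,\dots,\sigma_{i-1}\},\sigma_i)$.

An *arc* is a pair $a=(S,b)$ with $b\notin S\subseteq N$. It leads from $S$ to $S\cup b$, and it has *level* $|S|$ and *label* $b$. A *flow* is any nonnegative function $f$ on the arcs. Write $f^{\rm in}(T)$ and $f^{\rm out}(T)$ for its sums over the arcs entering and leaving $T$, and put
$$\partial f=\sum_{(S,b)} f(S,b)(\delta_{S\cup b}-\delta_S).$$
Thus $\partial f(T)=f^{\rm in}(T)-f^{\rm out}(T)$ for $T\in\mathcal S$.

**Proposition 2.3.** *$\operatorname{Vol}(\mathbf P_\sigma)=d!/\prod_{i=1}^{n-1}(2^i-1)!$, and $\rho(\mathbf P_\sigma)\to4$.*

*Proof.* The nonzero vertices of the $i$-th factor of (1.1) form the inclusion matrix of the nonempty subsets of an $i$-set. This matrix is unitriangular, which gives the formula. By Stirling's formula, $\ln\rho(\mathbf P_\sigma)$ differs by $o(1)$ from the entropy of the proportions $(2^{n-j}-1)/d$, $1\le j<n$. This entropy tends to $\sum_{j\ge1}j2^{-j}\ln2=\ln4$. ∎

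Let $\pi_W$ denote projection onto the coordinates in $W$. If $0\in Q$, let $\|x\|_Q=\inf\{\lambda>0:x\in\lambda Q\}$, which may be infinite. A *Laplace variable* has density $e^{-|x|}/2$.

**Proposition 2.4.** *Let $Q\subset\mathbb R^q$ be a polytope containing the standard simplex.*

(a) *If $\alpha_i>0$ and $\sum_i\alpha_i|x_i|\le m$ on $Q$, then $\operatorname{Vol}(Q)\le\prod_i(2m/\alpha_i)$.*

(b) *$\operatorname{Vol}(Q)\ge\operatorname{Vol}(\pi_WQ)$ for every set $W$ of coordinates.*

(c) *If $X$ has $q$ independent Laplace coordinates and $t>0$, then*
$$\ln\operatorname{Vol}(Q)\ge q\ln(2et)-t\,\mathbb E\|X\|_Q .$$

*Proof.* (a) The bound is the normalized volume of a cross-polytope containing $Q$.

(b) This is a simple case of an inequality of Rogers and Shephard. It suffices to delete one coordinate, since the projection again contains the standard simplex. The length of the fibre is a nonnegative concave function on $\pi_WQ$, and it is at least $1$ at the origin. Comparison with a pyramid gives $\operatorname{vol}(Q)\ge\operatorname{vol}(\pi_WQ)/q$.

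(c) Integration over the dilates of $Q$ gives
$$t^{-q}\operatorname{Vol}(Q)=\int e^{-t\|x\|_Q}dx=2^q\,\mathbb E\,e^{\|X\|_1-t\|X\|_Q}.$$
Apply Jensen's inequality and $\mathbb E\|X\|_1=q$. ∎

## 3. The cim-polytopes for several orderings

Let $\rho(n,K)=\max\{\rho(\mathbf P_\Sigma):1\le|\Sigma|\le K\}$. Put
$$R(k,s)=\frac{\binom ns}{\binom{n-k}s}=\frac{\binom nk}{\binom{n-s}k}=\prod_{i=0}^{k-1}\frac{n-i}{n-s-i}\qquad(k+s\le n),$$
and $R(k,s)=\infty$ if $k+s>n$. A random $s$-set avoids the last $k$ nodes of a given ordering with probability $1/R(k,s)$. With $h=\lceil n/2\rceil$, define
$$\kappa=\kappa(n,K)=\max\{k:R(k,h)\le K\}.$$

For $k\le\lfloor n/2\rfloor$ we have $2^k\le R(k,h)\le(en/(n-h))^k\le9^k$. Therefore
$$\min\{\lfloor n/2\rfloor,\lfloor\log_9K\rfloor\}\le\kappa\le\min\{n/2,\log_2K\}. \tag{3.1}$$
In particular, $\kappa\to\infty$ exactly when both $n$ and $K$ tend to infinity. Also $\kappa(n,n!)=\lfloor n/2\rfloor$.

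**Theorem 3.1.** *As $n,K\to\infty$ at arbitrary relative rates,*
$$\rho(n,K)=4\kappa+O(\sqrt{\kappa\ln\kappa}).$$
*If $\Sigma$ consists of $K$ independent uniform orderings, then $\rho(\mathbf P_\Sigma)/(4\kappa)\to1$ in probability.*

*Proof.* See Section 6. ∎

**Corollary 3.2.** *Let $n\to\infty$, and let $H$ be the binary entropy function in bits.*

(a) *If $K\to\infty$ and $\log K=o(n)$, then $\rho(n,K)\sim4\log_2K$.*

(b) *If $\log_2K\sim\gamma n$ with $0<\gamma\le1$, then $\rho(n,K)\sim4xn$, where $x\in(0,\frac12]$ is determined by*
$$\gamma=1-(1-x)H\Bigl(\frac1{2-2x}\Bigr).$$

(c) *$\rho(n,K)\sim\rho(\mathbf P_n)$ if and only if $K\ge2^{n-o(n)}$.*

*Proof.* If $k=o(n)$, then $R(k,h)=(2+o(1))^k$, which gives (a). By Stirling's formula, $n^{-1}\log_2R(\lfloor xn\rfloor,h)$ tends to the right side of the equation in (b). That function has derivative $\log_2\frac{1-x}{1/2-x}>0$ and maps $[0,\frac12]$ continuously onto $[0,1]$. This gives (b). Part (c) follows because $\rho(n,K)$ is nondecreasing in $K$ and $\rho(n,n!)\sim2n$. ∎

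## 4. The cim-polytope for all Bayesian networks

### 4.1. The volume of $\mathbf P_n$

**Theorem 4.1.** $\rho(\mathbf P_n)=2n+2\sqrt{n\ln n}+O(\sqrt n)$.

*Proof.* See Section 7.1. ∎

So the order of the error term in Theorem 3.1 cannot be improved in general. Since $\mathbf P_n$ has the standard simplex among its vertices, $\rho(\mathbf P_n)^d$ is also the degree of the projective toric variety of all characteristic imsets. Related toric ideals are studied in [10].

**Corollary 4.2.** *The union of all $n!$ polytopes $\mathbf P_\sigma$ fills a fraction $((2+o(1))/n)^d$ of $\mathbf P_n$.*

*Proof.* Use Proposition 2.3, Theorem 4.1 and $(n!)^{1/d}\to1$. ∎

### 4.2. Inner and outer approximations

The *chordal graph polytope* $\mathbf C_n\subseteq\mathbf P_n$ is spanned by the DAGs in which any two parents of a node are adjacent [16].

**Theorem 4.3.** $2n-O(\sqrt{n\ln n})\le\rho(\mathbf C_n)\le2n+2$.

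*Proof.* See Section 7.2. ∎

The relaxation of Jaakkola, Sontag, Globerson and Meila [11], transferred to imsets as in [18], is the set $\mathbf J_n$ of all $\partial\eta$ for flows $\eta$ satisfying
$$\sum_{S\ne\emptyset}\eta(S,b)\le1\quad(b\in N),\qquad \sum_{b\in A}\ \sum_{S\cap A\ne\emptyset}\eta(S,b)\le|A|-1\quad(A\in\mathcal S). \tag{4.1}$$
The second family consists of the *cluster inequalities*. Let $\mathbf J'_n$ be the set of all $\partial\eta$ for flows that are required to satisfy only
$$\sum_{b\in N}\ \sum_{|S|\ge s}\eta(S,b)\le n-s\qquad(1\le s\le n-1). \tag{4.2}$$
These are the generalized cluster inequalities [6, 7] for the single cluster $N$. The indicator of the arcs $(pa_G(b),b)$ satisfies both systems, so both polytopes contain $\mathbf P_n$.

**Theorem 4.4.** *$\rho(\mathbf J_n)=\bigl(\frac{256}{75}+o(1)\bigr)n$, whereas $\rho(\mathbf J'_n)=2n+2\sqrt{n\ln n}+O(\sqrt n)$.*

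*Proof.* See Sections 7.1 and 7.3. ∎

Thus all $2^n-n-1$ cluster inequalities leave an excess volume factor of $(128/75+o(1))^d$. The $n-1$ inequalities (4.2) leave only $(1+O(n^{-1/2}))^d$.

## 5. Lower bounds from random flows

We shall realize most coordinates of a Laplace vector as $\partial f$, where the flow $f$ is spread evenly over the arcs. The remaining coordinates absorb the errors. By Proposition 2.4(b), they can then be discarded.

Throughout this section $k_0\le k\le n$, where $k_0$ is a sufficiently large absolute constant.

### 5.1. Flows with prescribed boundary

Given a flow $w$, call a set $T$ *balanced* if $n/4\le|T|\le3n/4$, if $w(a)\le3/k$ for every arc $a$ entering or leaving $T$, and if
$$\Bigl|w^{\rm in}(T)-\frac{2|T|}n\Bigr|\le\frac1k,\qquad\Bigl|w^{\rm out}(T)-\frac{2(n-|T|)}n\Bigr|\le\frac1k .$$
In that case $w^{\rm in}(T)$ and $w^{\rm out}(T)$ lie in $[\frac14,2]$. For a suitable absolute constant $C_0$, put
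$$g(s)=1+C_0\bigl(k^{-1/2}+|2s-n|/n\bigr).$$
Products and inequalities of flows are taken arc by arc.

**Lemma 5.1.** *Let $w$ be a flow and $V$ a family of balanced sets. There is a random flow $F$ with the following properties.*

(i) *$\mathbb EF(S,b)\le g(|S|)/2$ for every arc.*

(ii) *If a flow $\nu$ is supported on arcs with one label, then $\operatorname{Var}\langle\nu,F\rangle=O(n^3\|\nu\|_1\|\nu\|_\infty)$.*

(iii) *Let $Q\subset\mathbb R^{\mathcal S}$ be a polytope containing the standard simplex. Let $\Lambda\ge0$ be a random variable such that, in every outcome, $\pi_V\partial f\in\Lambda\,\pi_VQ$ for all flows $f\le wF$. Then for $t\ge1$,*
$$\ln\operatorname{Vol}(Q)\ge(1-2k^{-2/3})\,|V|\ln(2et)-t\,\mathbb E\Lambda .$$

*Proof.* **An approximate flow.** Take independent Laplace variables $X_T$ for all $T\subseteq N$. Their positive and negative parts $X_T^\pm$ have mean $\frac12$, second moment $1$ and variance $\frac34$. On an arc $a$ from $S$ to $T$, put
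$$f_0(a)=2w(a)X_S^-X_T^+ .$$
Let $Z_T=X_T-\partial f_0(T)$ for $T\in V$, and let $Z_T=0$ otherwise. For $T\in V$,
$$Z_T=X_T^+(1-Y^{\rm in})-X_T^-(1-Y^{\rm out}),$$
where
$$Y^{\rm in}=2\sum_{a:S\to T}w(a)X_S^-,\qquad Y^{\rm out}=2\sum_{a:T\to U}w(a)X_U^+ .$$
These two sums are independent of $X_T$. Their means are $w^{\rm in}(T)$ and $w^{\rm out}(T)$, and each has variance at most $3\cdot(3/k)\cdot2$. Since $X_T^+X_T^-=0$, it follows that
$$\mathbb EZ_T^2\le\frac{36}k+2\Bigl(\frac{|2|T|-n|}n+\frac1k\Bigr)^2. \tag{5.1}$$

**Correcting the errors.** Let $p=k^{-2/3}$. Take Bernoulli variables $\xi_T$, $T\subseteq N$, with mean $p$, independent of each other and of $X$. Put
$$r^{\rm in}(T)=\sum_{a:S\to T}w(a)\xi_S,\qquad r^{\rm out}(T)=\sum_{a:T\to U}w(a)\xi_U .$$
Let $W$ consist of the $T\in V$ with $\xi_T=0$ for which both sums are at least $p/8$. For $T\in V$, each sum has mean at least $p/4$ and independent terms in $[0,3/k]$. By Chernoff's bound, it falls below $p/8$ with probability at most $e^{-pk/96}\le p/2$. Hence
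$$\mathbb E|W|\ge(1-2p)|V|. \tag{5.2}$$

For each $T\in W$, modify $f_0$ as follows.

- If $Z_T>0$, add $Z_Tw(a)\xi_S/r^{\rm in}(T)$ on every arc $a:S\to T$.
- If $Z_T<0$, add $|Z_T|w(a)\xi_U/r^{\rm out}(T)$ on every arc $a:T\to U$.

This changes the boundary at $T$ by $Z_T$. Every other set affected has $\xi=1$ and so lies outside $W$. The resulting flow $f$ therefore satisfies $\partial f(T)=X_T$ for all $T\in W$. Moreover $f\le wF$, where for $a:S\to T$ we define
$$F(a)=2X_S^-X_T^++\frac8p\bigl(\xi_S|Z_T|+\xi_T|Z_S|\bigr).$$

**The three properties.** Since $Z$ is independent of $\xi$, we have $\mathbb EF(a)=\frac12+8\mathbb E|Z_T|+8\mathbb E|Z_S|$. So (5.1) gives (i). It also gives $\mathbb EF(a)^2=O(1/p)=O(n)$.

The variable $F(S,b)$ depends only on those $X_U$ and $\xi_U$ with $|(U\setminus b)\,\triangle\,S|\le1$. Thus $F(S,b)$ and $F(S',b)$ are independent unless $|S\triangle S'|\le2$. For each $S$ there are at most $n^2$ such $S'$, and each covariance is $O(n)$. This proves (ii).

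For (iii), condition on $\xi$. This fixes $W$ and does not change the law of $X$. We have $\pi_WX=\pi_W\partial f\in\Lambda\,\pi_WQ$. Proposition 2.4(b) and (c) give
$$\ln\operatorname{Vol}(Q)\ge|W|\ln(2et)-t\,\mathbb E[\Lambda\mid\xi].$$
Take expectations and use (5.2). ∎

### 5.2. Sharing a flow among orderings

Let $\beta(s)=2^{1-n}\binom{n-1}s$, the proportion of arcs at level $s$. For a nonempty interval of integers $I\subseteq[n/4,3n/4]$, put
$$\bar g=\sum_{s\in I}\beta(s)g(s),\qquad V_0=\{T:|T|-1\in I,\ |T|\in I\},\qquad\tau=1-2^{-n}|V_0| .$$
The variance of the binomial distribution gives $\bar g\le1+O(k^{-1/2})\le2$.

**Definition 5.2.** A *plan* on $I$ consists of integers $0\le u_j\le n-j$ and functions $\mu_j:I\to[0,\infty)$, for $1\le j\le k$, such that:

- (P1) $\sum_s\mu_j(s)g(s)=\bar g$ for every $j$;
- (P2) $\sum_j\mu_j(s)=k\beta(s)$ for every $s\in I$;
- (P3) $\mu_j(s)=0$ unless $s\le u_j-5$.

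Given $\sigma$, let $b_j=\sigma_{n+1-j}$ be its $j$-th last node and let $U_j=\{\sigma_1,\dots,\sigma_{u_j}\}$. The plan lets $b_j$ choose parents from $U_j$, with $\mu_j$ weighting the number of parents. Put
$$\mathbf P_{\sigma,u}=\sum_{j=1}^k\Delta(U_j,b_j)\subseteq\mathbf P_\sigma,\qquad M=\frac{2^n}k\max_{s\in I}\sum_{j:\,\mu_j(s)>0}\frac{\mu_j(s)}{\binom{u_j}s}.$$

**Lemma 5.3.** *Fix a plan, and let $\Sigma$ be a list of $K\ge k^3M$ independent uniform orderings. Let $Q$ be a polytope, possibly depending on $\Sigma$, that contains the standard simplex and satisfies $\pi_{V_0}\mathbf P_{\sigma,u}\subseteq\pi_{V_0}Q$ for all $\sigma\in\Sigma$. Then*
$$\mathbb E\ln\rho(Q)\ge\ln(4k)-O(k^{-1/2}+\tau\ln k).$$

*Proof.* Define the flow $\nu_{\sigma,j}$ to be $\mu_j(|S|)/\binom{u_j}{|S|}$ on the arcs $(S,b_j)$ with $S\subseteq U_j$ and $|S|\in I$, and zero elsewhere. Put
$$w_\sigma=\frac{2^n}k\sum_j\nu_{\sigma,j},\qquad w=\frac1K\sum_{\sigma\in\Sigma}w_\sigma .$$

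**Most sets are balanced.** By (P2), the total of $w_\sigma$ at a level $s\in I$ is $2\binom{n-1}s$. That level has $n\binom{n-1}s$ arcs. By symmetry, $\mathbb Ew_\sigma(a)=2/n$ on each of them.

Fix $T\in V_0$. Consider the $n+2$ quantities $w_\sigma^{\rm in}(T)$, $w_\sigma^{\rm out}(T)$, and $w_\sigma(a)$ for the arcs $a$ at $T$. Their means are $2|T|/n$, $2(n-|T|)/n$ and $2/n$, and these $n+2$ means add up to $4$. Each quantity lies in $[0,M]$, because each $\nu_{\sigma,j}$ uses at most one arc into $T$ and at most one arc out of $T$.

The variances of the corresponding quantities for $w$ therefore add up to at most $4M/K$. By Chebyshev's inequality, all of them are within $1/k$ of their means with probability at least $1-4k^2M/K\ge1-4/k$. In that event $T$ is balanced. So the family $V$ of balanced members of $V_0$ satisfies
$$\mathbb E|V|\ge2^n(1-\tau-4/k). \tag{5.3}$$

**The dilation factor.** Fix $\Sigma$ and take $F$ from Lemma 5.1. Put
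$$\lambda_\sigma=\max_j\langle\nu_{\sigma,j},F\rangle,\qquad\Lambda=\frac{2^n}{kK}\sum_{\sigma\in\Sigma}\lambda_\sigma .$$
Any flow $f\le wF$ can be written as $w\varphi$ with $0\le\varphi\le F$. Since $0\in\Delta(U_j,b_j)$, we have $\partial(\nu_{\sigma,j}\varphi)\in\lambda_\sigma\Delta(U_j,b_j)$. Summing over $j$ and $\sigma$ gives
$$\partial f\in\frac{2^n}{kK}\sum_{\sigma\in\Sigma}\lambda_\sigma\mathbf P_{\sigma,u}.$$
By convexity, $\pi_V\partial f\in\Lambda\,\pi_VQ$.

By (P1) and Lemma 5.1(i), each $\langle\nu_{\sigma,j},F\rangle$ has mean at most $\bar g/2$. Also $\|\nu_{\sigma,j}\|_1\le\bar g\le2$. On the support of $\mu_j$ we have $5\le n/4\le s\le u_j-5$, so $\|\nu_{\sigma,j}\|_\infty\le2/\binom{u_j}5=O(n^{-5})$. Lemma 5.1(ii) now gives
$$\mathbb E\lambda_\sigma\le\frac{\bar g}2+\Bigl(\sum_j\operatorname{Var}\langle\nu_{\sigma,j},F\rangle\Bigr)^{1/2}\le\frac12+O(k^{-1/2}).$$

Apply Lemma 5.1(iii) with $t=2k$ to obtain
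$$\ln\operatorname{Vol}(Q)\ge(1-2k^{-2/3})|V|\ln(4ek)-2^n\bigl(1+O(k^{-1/2})\bigr).$$
As $\operatorname{Vol}(Q)\ge1$, we have $\ln\rho(Q)\ge2^{-n}\ln\operatorname{Vol}(Q)$. Average over $\Sigma$, using (5.3) and $k^{-2/3}\ln k=O(k^{-1/2})$. ∎

## 6. Proofs in Section 3

Assume that $\kappa$, and hence $n$, is large. Put $z=\lceil\sqrt{n\ln\kappa}\,\rceil=o(n)$.

### 6.1. Sets of size close to $n/2$

**Lemma 6.1.** *There is a positive integer $L=O(\sqrt{\kappa\ln\kappa})$ such that*
$$R(\kappa-L,h+z)\le K/\kappa^4,\qquad \kappa-L+h+z\le n-5,\qquad R(\kappa+1+L,h-z)\ge\kappa^4K .$$

*Proof.* If $r=n-k-s\ge1$, then
$$R(k+1,s)=(1+s/r)R(k,s),\qquad R(k,s+1)=(1+k/r)R(k,s). \tag{6.1}$$
All second arguments below are at least $n/3$. Hence increasing the first argument by one multiplies $R$ by at least $3/2$.

We claim that some positive integer $L_1=O(\sqrt{\kappa\ln\kappa})$ satisfies
$$R(k,s+z)\le R(k+L_1,s)\qquad\text{for }0\le k\le\kappa+1,\ s\in\{h-z,h\}. \tag{6.2}$$

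- Suppose $\kappa<n/8$. Then $r\ge n/4$ throughout, so $R(k,s+z)\le e^{4kz/n}R(k,s)$. Take $L_1=\lceil10(\kappa+1)z/n\rceil$.
- Suppose $\kappa\ge n/8$. Whenever $k'\le2s'$ we have $R(k',s'+1)\le R(k'+2,s')$. This follows from (6.1) if the right side is finite, and is trivial otherwise. Apply it $z$ times and take $L_1=2z$.

Let $L_2=\lceil10\ln\kappa\rceil$, so that $(3/2)^{L_2}\ge\kappa^4$, and let $L=L_1+L_2$. By (6.2),
$$\kappa^4R(\kappa-L,h+z)\le R(\kappa-L_1,h+z)\le R(\kappa,h)\le K .$$
In particular $R(\kappa-L_1,h+z)$ is finite. Since $L_2\ge5$, this gives the second assertion. Finally,
$$R(\kappa+1+L,h-z)\ge\kappa^4R(\kappa+1+L_1,h-z)\ge\kappa^4R(\kappa+1,h)>\kappa^4K. \qquad∎$$

### 6.2. Proof of Theorem 3.1

**Upper bound.** Let $|\Sigma|\le K$ and $k=\kappa+1+L$. For $T\subseteq N$, let $D(T)$ be the largest $j$ such that $T$ avoids the last $j$ nodes of some $\sigma\in\Sigma$. Put $\alpha(j)=1$ for $j<k$ and $\alpha(j)=(j+1)^{-2}$ for $j\ge k$. This sequence is nonincreasing, and $\sum_{j\ge0}\alpha(j)\le k+1$.

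Let $G$ be consistent with $\sigma\in\Sigma$, and let $b$ be the $j$-th last node of $\sigma$. Both $pa_G(b)$ and $pa_G(b)\cup b$ have $D\ge j-1$. Hence
$$\sum_{T\in\mathcal S}\alpha(D(T))\,|y_G(T)|\le2(k+1).$$
By convexity this holds throughout $\mathbf P_\Sigma$. Let $T$ be a uniform subset of $N$, and write $D=D(T)$. Proposition 2.4(a) gives
$$\ln\rho(\mathbf P_\Sigma)\le\ln(4k+4)+\frac{2^{n+1}}d\,\mathbb E\bigl[\mathbf 1_{D\ge k}\ln(D+1)\bigr]. \tag{6.3}$$

By Hoeffding's inequality and Lemma 6.1,
$$\Pr(D\ge k)\le\Pr(|T|<h-z)+K/R(k,h-z)\le\kappa^{-2}+\kappa^{-4}.$$
Also $\Pr(D\ge j)\le K2^{-j}$, so (3.1) gives $\mathbb ED\le\min\{n,\log_2K+2\}=O(\kappa)$. Since $\ln(1+D)\le\sqrt D$, the Cauchy–Schwarz inequality bounds the expectation in (6.3) by $O(\kappa^{-1/2})$. Thus $\rho(\mathbf P_\Sigma)\le4\kappa+O(\sqrt{\kappa\ln\kappa})$.

**Lower bound.** Now take
$$k=\kappa-L,\qquad I=[h-z,h+z]\cap\mathbb Z,\qquad u_j=n-k,\qquad\mu_j=\beta|_I . \tag{6.4}$$
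Conditions (P1) and (P2) are immediate, and (P3) holds by Lemma 6.1. Here $\mathbf P_{\sigma,u}$ is the polytope of diagnosis models from [19]: the first $n-k$ nodes are diseases, the last $k$ are symptoms, and all edges go from diseases to symptoms.

Hoeffding's inequality gives $\tau\le2/\kappa$. Moreover,
$$M=2\max_{s\in I}\frac{\binom{n-1}s}{\binom{n-k}s}\le2R(k,h+z)\le\frac{2K}{\kappa^4}\le\frac K{k^3}.$$
So Lemma 5.3 applies to $Q=\mathbf P_\Sigma$ for $K$ random orderings. It gives
$$\mathbb E\ln\rho(\mathbf P_\Sigma)\ge\ln(4\kappa)-O\bigl(\sqrt{\ln\kappa/\kappa}\bigr).$$
Some $\Sigma$ attains at least the mean, which proves the estimate for $\rho(n,K)$.

Finally, the gap between our upper bound for $\ln\rho(\mathbf P_\Sigma)$ and its actual value is nonnegative and has mean $o(1)$. By Markov's inequality it tends to $0$ in probability. ∎

## 7. Proofs in Section 4

Let $n$ be large, and put $s_0=\lfloor n/2-(\sqrt{\ln n}+1)\sqrt n/2\rfloor$.

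**Lemma 7.1.** *Let $Q$ be a polytope containing the standard simplex. Suppose every point of $Q$ is $\partial\eta$ for a flow $\eta$ whose total is at most $n$ on the levels $\ge1$ and at most $m$ on the levels $\ge s_0$. Then $\rho(Q)\le4(m+1)(1+O(n^{-1/2}))$.*

*Proof.* Put $\alpha_T=1$ if $|T|>s_0$, and $\alpha_T=1/n$ otherwise. Then $\sum_T\alpha_T|\partial\eta(T)|\le2m+2$. By Hoeffding's inequality, the proportion of subsets with $|T|\le s_0$ is at most
$$e^{-(\sqrt{\ln n}+1)^2/2}=O\bigl(n^{-1/2}/\ln n\bigr).$$
Apply Proposition 2.4(a). ∎

### 7.1. Proof of Theorem 4.1

By (4.2), Lemma 7.1 applies to $\mathbf J'_n$ with $m=n-s_0$. Hence
$$\rho(\mathbf P_n)\le\rho(\mathbf J'_n)\le2n+2\sqrt{n\ln n}+O(\sqrt n).$$

For the lower bound we need a plan that uses more than half of the nodes. Let
$$k=\lfloor n/2+(\sqrt{\ln n}-1)\sqrt n/2\rfloor,\qquad I=[n/4,3n/4]\cap\mathbb Z,\qquad u_j=n-j .$$
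Place mass $k\beta(s)g(s)$ at each $s\in I$. Cut this measure, from left to right, into $k$ consecutive pieces of mass $\bar g$, splitting atoms where necessary. Define $\mu_{k+1-i}(s)g(s)$ to be the mass of the $i$-th piece at $s$. Thus earlier nodes receive smaller parent sets. Conditions (P1) and (P2) hold by construction.

For (P3), the $i$-th piece must be supported on $s\le x$, where $x=n-k-6+i$. This is clear if $x\ge3n/4$. Otherwise, since $g\ge1$, it suffices to show
$$\sum_{s\in I,\ s\le x}\beta(s)\ge\frac{\bar g\,i}k . \tag{7.1}$$
The $\beta$-mass outside $I$ is exponentially small. There are two cases.

- Suppose $n/2+\sqrt n\le x<3n/4$. Then $i\le n/4+o(n)$, so the right side of (7.1) is at most $\frac12+o(1)$. The left side is at least $\frac34-o(1)$ by Chebyshev's inequality.

- Suppose $x<n/2+\sqrt n$. Then $i\le\sqrt{n\ln n}$, so the right side is at most $4\sqrt{\ln n/n}$. Put $t=\sqrt{\ln n}-\frac12$. We have
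$$x\ge n-k-5\ge\frac{n-1}2-\frac{t\sqrt{n-1}}2 .$$
By the Berry–Esseen theorem, the left side is at least $\Phi(-t)-O(n^{-1/2})$, where $\Phi$ is the standard normal distribution function. Now $\Phi(-t)$ is of order
$$\frac{e^{-t^2/2}}t\asymp\frac{e^{\sqrt{\ln n}/2}}{\sqrt{n\ln n}},$$
which exceeds every constant multiple of $\sqrt{\ln n/n}$ for large $n$.

So (7.1) holds, and we have a plan with $\tau$ exponentially small. Apply Lemma 5.3 to $Q=\mathbf P_n$ with any $K\ge k^3M$; repetitions in the list are allowed. We obtain
$$\rho(\mathbf P_n)\ge4k\bigl(1-O(n^{-1/2})\bigr)=2n+2\sqrt{n\ln n}-O(\sqrt n).$$
This proves Theorem 4.1 and the statement on $\mathbf J'_n$ in Theorem 4.4. ∎

### 7.2. Proof of Theorem 4.3

Use the plan (6.4) with $K=n!$, so that $k=n/2-O(\sqrt{n\ln n})$. Take a diagnosis model with disease set $A$, where $|A|=n-k$, and add a complete DAG on $A$. The result gives a vertex of $\mathbf C_n$, and its vector $y$ has changed only by $\delta_A$. Since $A\notin V_0$, we have $\pi_{V_0}\mathbf P_{\sigma,u}\subseteq\pi_{V_0}\mathbf C_n$ for every $\sigma$. As $\mathbf C_n$ contains the standard simplex, Lemma 5.3 gives the lower bound.

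For a vertex of $\mathbf C_n$, the vector $c_G$ is the indicator of the cliques of a chordal graph. Let $A$ be a largest clique. There is an ordering that begins with $A$ and in which the earlier neighbours of each node form a clique (see [15]). Orienting the graph along it shows that $y_G$ is $\delta_A$ plus $2(n-|A|)$ terms $\pm\delta_T$, all with $|T|\le|A|$. Hence
$$\sum_{T\in\mathcal S}\frac{|y_G(T)|}{2(n-|T|)+1}\le1 .$$
The average of $|T|$ over $\mathcal S$ is at least $n/2$. Proposition 2.4(a) and the AM–GM inequality give $\rho(\mathbf C_n)\le2(n+1)$. ∎

### 7.3. Proof of Theorem 4.4

It remains to treat $\mathbf J_n$. Put $q_m=1-2^{1-m}$ and $x=64/75$. For $m=2,\dots,6$, the numbers $(m-1)/(mq_m)$ are
$$1,\quad\tfrac89,\quad\tfrac67,\quad\tfrac{64}{75},\quad\tfrac{80}{93}.$$
The least of them is $x$. Consequently
$$xmq_m\le m-1\quad(2\le m\le6),\qquad xm\le m-1\quad(m\ge7). \tag{7.2}$$

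**Upper bound.** Add the cluster inequalities for all sets $A$ of size $5$, and divide by $\binom{n-1}4$. This gives
$$\sum_{(S,b)}\eta(S,b)\Biggl(1-\frac{\binom{n-1-|S|}4}{\binom{n-1}4}\Biggr)\le\frac{4n}5 .$$
All coefficients are nonnegative, and those with $|S|\ge s_0$ are at least $\frac{15}{16}-o(1)$. So $\eta$ has total at most $(x+o(1))n$ on the levels $\ge s_0$. Lemma 7.1 gives $\rho(\mathbf J_n)\le(4x+o(1))n$.

**Lower bound.** Use Lemma 5.1 with $k=n$, the constant flow $w=2/n$, and $V=\{T:n/4\le|T|\le3n/4\}$. For $b\in A\in\mathcal S$, put
$$Y(A,b)=2^{1-n}\sum_{S\cap A\ne\emptyset}F(S,b).$$
A proportion $q_{|A|}$ of the subsets of $N\setminus b$ meet $A$. By Lemma 5.1(i) and (ii), $Y(A,b)$ has mean at most $q_{|A|}/2+O(n^{-1/2})$ and variance $O(n^32^{-n})$.

Let $\zeta$ be the maximum of $(Y(A,b)-q_{|A|}/2)^+$ over the $O(n^6)$ pairs with $2\le|A|\le6$ or $A=N$. Then
$$\mathbb E\zeta\le O(n^{-1/2})+O\bigl((n^92^{-n})^{1/2}\bigr)=o(1).$$
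Put $\Lambda=2^n(1+4\zeta)/(2xn)$. Let $f\le wF$ be a flow, and put $\eta=f/\Lambda$. Since $q_{|A|}\ge\frac12$, each of these pairs satisfies
$$\sum_{S\cap A\ne\emptyset}\eta(S,b)\le\frac{2^n}{n\Lambda}Y(A,b)\le xq_{|A|}.$$

Taking $A=N$ shows that $\sum_{S\ne\emptyset}\eta(S,b)\le x$ for every $b$. This gives the first family in (4.1) and, by (7.2), the cluster inequalities with $|A|\ge7$. Those with $|A|\le6$ follow from the last display and (7.2). Thus $\partial f\in\Lambda\mathbf J_n$.

Lemma 5.1(iii) with $t=2xn$ now gives
$$\ln\operatorname{Vol}(\mathbf J_n)\ge2^n\bigl(\ln(4exn)-1-o(1)\bigr).$$
Hence $\rho(\mathbf J_n)\ge(4x-o(1))n$, and $4x=256/75$. ∎

## 8. Discussion

### 8.1. Connection to the K2 algorithm

The K2 algorithm [5] fixes an ordering and selects each parent set greedily. As explained in [19], selecting each parent set exactly solves the linear program over $\mathbf P_\sigma$. When the ordering is unknown, it is natural to work with a sample of orderings, as Friedman and Koller [9] do for Bayesian averaging. Solving the exact problem for every $\sigma\in\Sigma$ and keeping the best answer solves the linear program over $\mathbf P_\Sigma$.

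Theorem 3.1 measures this feasible region. Its volume root grows only logarithmically with the number of restarts, and no design of the orderings beats random ones to first order. This is a statement about volume, which is dominated by sets of size near $n/2$. It does not bound the score lost on a particular data set.

### 8.2. Open problems

Theorem 3.1 needs $K\to\infty$. We do not know whether $\lim_n\rho(n,K)$ exists for fixed $K\ge2$, or what its value would be.

It would be useful to have an analogue of Theorem 3.1 for the degree-bounded polytopes of [4], since parent sets are small in many applications.

Finally, Theorem 4.4 shows that $\mathbf J'_n$ and $\mathbf P_n$ have the same volume root up to $O(\sqrt n)$. We do not know the order of the difference.

## References

[1] F. Ardila, M. Beck, S. Hoşten, J. Pfeifle and K. Seashore, *Root polytopes and growth series of root lattices*, arXiv:0809.5123.

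[2] D. Avis, L. Devroye and A. Deza, *On the volumes of the elliptope, metric polytope, and cut polytope*, arXiv:2604.16735.

[3] A. Barvinok and J. A. Hartigan, *Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes*, Adv. in Appl. Math. 45 (2010), 252–289.

[4] J. I. Coons, B. Hollering and N. Chakrabarty Paul, *Polyhedral geometry of degree-bounded characteristic imset polytopes*, arXiv:2611.09633.

[5] G. F. Cooper and E. Herskovits, *A Bayesian method for the induction of probabilistic networks from data*, Machine Learning 9 (1992), 309–347.

[6] J. Cussens, *Bayesian network learning with cutting planes*, Proc. UAI 2011, 153–160.

[7] J. Cussens, D. Haws and M. Studený, *Polyhedral aspects of score equivalence in Bayesian network structure learning*, Math. Program. 164 (2017), 285–324.

[8] J. Cussens, M. Järvisalo, J. H. Korhonen and M. Bartlett, *Bayesian network structure learning with integer programming: polytopes, facets and complexity*, arXiv:1605.04071.

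[9] N. Friedman and D. Koller, *Being Bayesian about network structure*, arXiv:1301.3856.

[10] B. Hollering, J. Johnson, I. Portakal and L. Solus, *Toric ideals of characteristic imsets via quasi-independence gluing*, arXiv:2209.01834.

[11] T. Jaakkola, D. Sontag, A. Globerson and M. Meila, *Learning Bayesian network structure using LP relaxations*, Proc. AISTATS 2010, 358–365.

[12] J. Lee and W. D. Morris, Jr., *Geometric comparison of combinatorial polytopes*, Discrete Appl. Math. 55 (1994), 163–182.

[13] S. Linusson, P. Restadh and L. Solus, *Greedy causal discovery is geometric*, arXiv:2103.03771.

[14] P. Restadh, *Diameters of the characteristic imset polytopes*, arXiv:2302.03647.

[15] D. J. Rose, R. E. Tarjan and G. S. Lueker, *Algorithmic aspects of vertex elimination on graphs*, SIAM J. Comput. 5 (1976), 266–283.

[16] M. Studený and J. Cussens, *Towards using the chordal graph polytope in learning decomposable models*, Internat. J. Approx. Reason. 88 (2017), 259–281.

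[17] M. Studený, R. Hemmecke and S. Lindner, *Characteristic imset: a simple algebraic representative of a Bayesian network structure*, Proc. PGM 2010.

[18] M. Studený and D. Haws, *On polyhedral approximations of polytopes for learning Bayes nets*, arXiv:1107.4708.

[19] J. Xi and R. Yoshida, *The characteristic imset polytope of Bayesian networks with ordered nodes*, arXiv:1206.0406.
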